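# Step-Size Limits of the Modified Two-Subgradient Extragradient Algorithm for Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen and Ye proved that their modified two-subgradient extragradient algorithm converges weakly for monotone $L$-Lipschitz variational inequalities when $\lambda<\min\{\frac1{3L},\frac1{L+2K}\}$, where $K$ comes from a condition on the whole boundary of the feasible set. We study how far this range can be enlarged. We allow finitely many smooth convex constraints satisfying Slater's condition, and replace $K$ by a constant $\kappa$ defined by Lagrange multipliers. We prove weak convergence for $\lambda\kappa<4\min\{\frac1{3+2\lambda L},1-2\lambda L\}$, and we construct periodic orbits that limit any further improvement. The implied bound $\lambda L<\frac12$ is optimal already for one constraint. For two or more constraints, arbitrary starting points and $\lambda L\le\frac{\sqrt3-1}2$, the bound on $\lambda\kappa$ is optimal to within 8%. In the same setting it is exactly optimal for mappings on Euclidean spaces that are only required to be monotone relative to the solutions. For one constraint and $\lambda L\to0$, the best bound on $\lambda\kappa$ lies between $4/3$ and $\sqrt{8/3}$.

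**Keywords** two-subgradient extragradient algorithm; variational inequality; step-size; periodic orbit; Lagrange multiplier

**MR(2020) Subject Classification** 65K15; 47J20; 47J25

## 1. Introduction

Given a mapping $F$ on a real Hilbert space $H$ and a closed convex set $C\subseteq H$, the variational inequality problem asks for $u\in C$ with

$$\langle F(u),x-u\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

Its solution set is written $S$. Throughout, $F$ is $L$-Lipschitz continuous and

$$C=\{x\in H:c_j(x)\le0,\ j=1,\dots,p\},$$

where each $c_j$ is convex with a $K_j$-Lipschitz gradient $c_j'$.

An iteration of Korpelevich's extragradient algorithm [1] costs two values of $F$ and two projections onto $C$. Popov [2] saved one value of $F$. Censor et al. [3] replaced one projection by a projection onto a half-space, and Malitsky and Semenov [4] combined the two savings. The remaining projection onto $C$ can be avoided by linearizing the constraints, an idea due to Fukushima [5]. This leads to the two-subgradient extragradient algorithm of [6], whose variants were analyzed in [7–9].

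In 2022, Chen and Ye [10] introduced, for $p=1$, the modified two-subgradient extragradient algorithm (MTSEGA for short):

$$\begin{cases}y_n=P_{C_n}(x_n-\lambda F(y_{n-1})),\\ x_{n+1}=P_{T_n}(x_n-\lambda F(y_n)).\end{cases}\tag{1.2}$$

Here $C_n$ is obtained by linearizing the constraints at $x_n$, and $T_n$ is described in Algorithm 3.1. They assumed that $F$ is monotone, that Slater's condition holds, and that

$$\|F(x)\|\le\bar\eta\,\|c_1'(x)\|,\quad\forall x\in\partial C.\tag{1.3}$$

With $K=\bar\eta K_1$, they obtained weak convergence for

$$\lambda L<\tfrac13,\qquad \lambda K<\tfrac12(1-\lambda L),\tag{1.4}$$

and asked how (1.3) can be ensured.

More is known for related methods. With exact projections or resolvents, the bound $\lambda L<\frac12$ suffices for Popov's method [11] and for the forward-reflected-backward method [12]. Shehu [13] recently proved it sharp for the latter. His example uses the resolvent of a skew operator, so it involves no constraint set. For minimization with linearized constraints, Zhang and Lan [14] showed that the smoothness of the Lagrangian at an optimal multiplier determines the order of magnitude of the step-size. Rates and oracle lower bounds for other methods that linearize the constraints of (1.1) are given in [15]. These works do not determine the admissible step-sizes of (1.2).

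In this paper, we bound these step-sizes from both sides. In the spirit of [14], let $\kappa$ be the infimum of $\sum_j\eta_jK_j$ over the Lagrange multipliers $\eta$ of (1.1). Under (1.3) we have $\kappa\le K$. Put

$$\Gamma(a)=4\min\Big\{\frac1{3+2a},\,1-2a\Big\},\qquad a_0=\frac{\sqrt3-1}2>\frac13 .$$

Then $\Gamma(a)=4/(3+2a)$ for $0\le a\le a_0$. For solvable problems satisfying Slater's condition, we prove the following.

(i) For monotone $F$, MTSEGA converges weakly whenever $\lambda\kappa<\Gamma(\lambda L)$, and (1.3) is not needed. In finite dimensions, monotonicity relative to $S$ is enough (Theorem 3.4).

(ii) For every $a>\frac12$, it can cycle on a monotone problem with $p=1$, $\lambda L\le a$ and $\kappa=0$ (Theorem 4.2).

(iii) For $p=2$ and $a>0$, it can cycle on a monotone problem with $\lambda L\le a$ and $\lambda\kappa\le b$ whenever $b>4/(3+4a^2)$. If only monotonicity relative to $S$ is required, this holds whenever $b>4/(3+2a)$ (Theorem 4.3). For that class, (i) is therefore sharp for all $a\le a_0$, which includes the whole range of $\lambda L$ in (1.4).

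(iv) For $p=1$, every $a>0$ and every $b>\sqrt{8/3}$, it can cycle on a monotone problem with $\lambda L\le a$ and $\lambda\kappa\le b$ (Theorem 4.4). So the bound $\lambda\kappa<2$ suggested by local stability is false globally.

The examples in (iii) use freely chosen starting points. Those in (ii) and (iv) can also be realized with the special initialization of [10] (Proposition 4.5). Our use of interpolation inequalities and of periodic orbits follows the general approach of [16, 17].

Section 2 collects the tools. Section 3 proves convergence, Section 4 constructs the periodic orbits, and Section 5 states what remains open.

## 2. Preliminaries

We write $P_D$ for the metric projection onto a nonempty closed convex set $D$. Recall that $y=P_D(x)$ if and only if $y\in D$ and $\langle x-y,w-y\rangle\le0$ for all $w\in D$. The space $\mathbb C$ is regarded as a Euclidean plane with inner product $\operatorname{Re}(\bar zw)$.

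**Definition 2.1** *The mapping $F$ is monotone if $\langle F(x)-F(u),x-u\rangle\ge0$ for all $x,u\in H$. It is $S$-monotone if this holds for all $x\in H$ and $u\in S$.*

**Lemma 2.2** (cf. [18, Theorem 18.15]) *If $\phi:H\to\mathbb R$ is convex with a $1$-Lipschitz gradient, then*

$$\phi(x)\ge\phi(y)+\langle\phi'(y),x-y\rangle+\tfrac12\|\phi'(x)-\phi'(y)\|^2,\quad\forall x,y\in H.$$

**Lemma 2.3** ([18, Lemma 2.47]) *Let $S\ne\emptyset$. If $\|x_n-u\|$ converges for every $u\in S$, and all weak sequential cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

**Lemma 2.4** ([19]) *A nonexpansive mapping from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space.*

**Assumption 2.5** *(A1) $S\neq\emptyset$, and $F$ is $L$-Lipschitz continuous on $H$.*

*(A2) Each $c_j$ is convex with a $K_j$-Lipschitz gradient, and some point satisfies $c_j<0$ for all $j$.*

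*(A3) Either $F$ is monotone, or $\dim H<\infty$ and $F$ is $S$-monotone.*

A point $u$ solves (1.1) exactly when it minimizes $\langle F(u),\cdot\rangle$ over $C$. Under (A2), the Karush–Kuhn–Tucker theorem [18, Chapter 27] shows that $u\in C$ belongs to $S$ if and only if some $\eta\in\mathbb R^p_+$ satisfies

$$F(u)+\sum_j\eta_jc_j'(u)=0,\qquad \eta_jc_j(u)=0\quad(j=1,\dots,p).$$

We call $(u,\eta)$ a KKT pair and define

$$\kappa=\inf\Big\{\sum_j\eta_jK_j:\ (u,\eta)\text{ is a KKT pair}\Big\}.$$

If $p=1$ and $\eta>0$, then $c_1(u)=0$, so (A2) gives $c_1'(u)\ne0$ and $u\in\partial C$. Hence (1.3) implies $\eta\le\bar\eta$ and $\kappa\le K$.

## 3. Algorithm and its convergence

We state the algorithm for $p$ constraints. For $p\ge2$, the set $C_n$ below is a polyhedron.

**Algorithm 3.1** Initialization: take $x_1,y_0\in H$ and $\lambda>0$. For $n\ge1$ perform the following steps.

Step 1. Set $y_n=P_{C_n}(x_n-\lambda F(y_{n-1}))$, where

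$$C_n=\{x:\ c_j(x_n)+\langle c_j'(x_n),x-x_n\rangle\le0,\ j=1,\dots,p\}.$$

Step 2. Set $x_{n+1}=P_{T_n}(x_n-\lambda F(y_n))$, where

$$v_n=x_n-\lambda F(y_{n-1})-y_n,\qquad T_n=\{x:\langle v_n,x-y_n\rangle\le0\}.$$

We always have $C\subseteq C_n\subseteq T_n$. In [10], one takes $x_1=P_C(x_0-\lambda F(y_0))$ and uses $C$ in place of $C_1$. We call this the *projected start*. From $n=2$ on it is a run of Algorithm 3.1, so the convergence theorem below applies to it. We omit the stopping test of [10], since the iterates are constant once it is met.

Put $s_n=y_n-x_n$ and $r_n=x_{n+1}-y_n$, so that $y_n-y_{n-1}=s_n+r_{n-1}$.

**Lemma 3.2** *Let Assumption 2.5 hold. Let $(u,\eta)$ be a KKT pair, and let $b>0$ satisfy $b\ge\lambda\sum_j\eta_jK_j$. Define*

$$\phi(x)=\frac\lambda b\Big(\langle F(u),x-u\rangle+\sum_j\eta_jc_j(x)\Big),\qquad q_n=\phi'(x_n).$$

*Then $2\phi(x_n)\ge\|q_n\|^2$, and*

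$$\|r_n\|\le\lambda L\|s_n+r_{n-1}\|,\tag{3.1}$$

$$\|x_{n+1}-u\|^2\le\|x_n-u\|^2+\|r_n\|^2-(1-b)\|s_n\|^2-b\|q_n+s_n\|^2.\tag{3.2}$$

**Proof** The function $\phi$ is convex with a $1$-Lipschitz gradient, and $\phi(u)=0$, $\phi'(u)=0$. Lemma 2.2 gives the first claim. Since $y_n=P_{T_n}(x_n-\lambda F(y_{n-1}))$ and $P_{T_n}$ is nonexpansive, (3.1) holds.

By Step 2, $x_n-\lambda F(y_n)-x_{n+1}$ is a nonnegative multiple of $v_n$. Also $\langle v_n,y_n-u\rangle\ge0$, because $u\in T_n$. Therefore

$$2\lambda\langle F(y_n),y_n-u\rangle\le2\langle x_n-x_{n+1},y_n-u\rangle=\|x_n-u\|^2-\|x_{n+1}-u\|^2-\|s_n\|^2+\|r_n\|^2.$$

On the other hand, (A3) and $y_n\in C_n$ give

$$2\lambda\langle F(y_n),y_n-u\rangle\ge2\lambda\langle F(u),y_n-u\rangle\ge2b\big(\phi(x_n)+\langle q_n,s_n\rangle\big)\ge b\|q_n+s_n\|^2-b\|s_n\|^2.$$

Together these prove (3.2). □

The next lemma supplies the coefficients of a Lyapunov function.

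**Lemma 3.3** *Let $0<a<\frac12$ and $b=\Gamma(a)$. There are $\theta,\rho\ge0$ and $\mu>0$ such that the following forms are nonnegative for all $q,q',r,s\in H$:*

$$E(q,r)=(\theta+\rho)\|q\|^2-2\theta\langle q,r\rangle+(\mu-1)\|r\|^2,$$

$$\begin{aligned}Q(q,q',r,s)={}&E(q,r)+(1-b)\|s\|^2+b\|q+s\|^2\\&+(\theta-\rho)\|q'\|^2-2\theta\langle q',q+s\rangle-\mu a^2\|s+r\|^2.\end{aligned}$$

**Proof** First let $a\le a_0$, so that $b=4/(3+2a)$. With $\tau=1+2a$, take

$$\theta=\frac b{2\tau},\qquad\rho=\theta-\frac\theta\tau,\qquad\mu=\frac{b\tau}{4a}.$$

The two terms of $Q$ that contain $q'$ have sum at least $-\theta\tau\|q+s\|^2=-\frac b2\|q+s\|^2$. Substitute $q=\tau w/2$. Then $\frac4bQ$ is bounded below by the quadratic form in $(w,s,r)$ with matrix

$$M=\begin{pmatrix}1+4a+2a^2&\tau&-1\\ \tau&\tau(1-a)&-a\tau\\ -1&-a\tau&a^{-1}-1-3a-2a^2\end{pmatrix}.$$

The vector $(-1,1+a,-a)$ lies in the kernel of $M$, and its last entry is nonzero. So $M$ is positive semidefinite as soon as its leading $2\times2$ block is. That block has positive diagonal entries and determinant $a\tau(1-2a-2a^2)\ge0$. Thus $Q\ge0$. Since $b\ge1$, we also obtain $E(q,r)\ge Q(q,0,r,-q)\ge0$.

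Now let $a=(1-t)a_0+t/2$ with $0<t<1$. At the endpoint $\frac12$, the values $(b,\theta,\rho,\mu)=(0,0,0,2)$ give $E=\|r\|^2$ and $Q=\frac12\|s-r\|^2$. At the endpoint $a_0$, the values above have $b=4(1-2a_0)$ and $\mu=\mu_0:=3-\sqrt3<2$. Combine the two parameter vectors with weight $1-t$ on $a_0$ and weight $t$ on $\frac12$. The resulting $b$ is $4(1-2a)=\Gamma(a)$. Moreover,

$$\mu a^2\le\big((1-t)\mu_0+2t\big)\Big((1-t)a_0^2+\frac t4\Big)\le(1-t)\mu_0a_0^2+\frac t2,$$

because the last two expressions differ by $t(1-t)(2-\mu_0)(\frac14-a_0^2)\ge0$. Hence $E$ equals, and $Q$ dominates, the corresponding convex combination of nonnegative forms. □

**Theorem 3.4** *Let Assumption 2.5 hold, and suppose that $\lambda\kappa<\Gamma(\lambda L)$. Then every sequence $\{x_n\}$ generated by Algorithm 3.1 converges weakly to a point of $S$.*

**Proof** The hypothesis forces $\lambda L<\frac12$. By continuity of $\Gamma$, there are a KKT pair $(u,\eta)$ and $a\in(\lambda L,\frac12)$ with $\lambda\sum_j\eta_jK_j\le b:=\Gamma(a)$. In the notation of Lemmas 3.2 and 3.3, let

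$$\begin{aligned}V_n&=\|x_n-u\|^2+\theta\big(2\phi(x_n)-\|q_n\|^2\big)+E(q_n,r_{n-1})\\&=\|x_n-u\|^2+2\theta\big(\phi(x_n)-\langle q_n,r_{n-1}\rangle\big)+\rho\|q_n\|^2+(\mu-1)\|r_{n-1}\|^2.\end{aligned}$$

The first line shows that $V_n\ge\|x_n-u\|^2$. Since $x_{n+1}-x_n=s_n+r_n$, Lemma 2.2 gives

$$\phi(x_{n+1})-\langle q_{n+1},r_n\rangle\le\phi(x_n)+\langle q_{n+1},s_n\rangle-\tfrac12\|q_{n+1}-q_n\|^2.$$

Insert this inequality and (3.2) into the second expression for $V_{n+1}$, and then use (3.1). We obtain

$$\begin{aligned}V_n-V_{n+1}&\ge Q(q_n,q_{n+1},r_{n-1},s_n)+\mu\big(a^2\|s_n+r_{n-1}\|^2-\|r_n\|^2\big)\\&\ge\mu(a^2-\lambda^2L^2)\|y_n-y_{n-1}\|^2.\end{aligned}$$

So $\{x_n\}$ is bounded and $\sum\|y_n-y_{n-1}\|^2<\infty$. By (3.1), $\sum\|r_n\|^2<\infty$, and then $\sum\|s_n\|^2<\infty$.

Next, take any $u'\in S$, and apply Lemma 3.2 to one of its multipliers with a sufficiently large constant $b'$. This gives

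$$\|x_{n+1}-u'\|^2\le\|x_n-u'\|^2+\|r_n\|^2+b'\|s_n\|^2.$$

The added terms are summable, so $\|x_n-u'\|$ converges.

Finally, let $x^*$ be a weak sequential cluster point of $\{x_n\}$, and hence of $\{y_n\}$. We have $c_j(x_n)\le\|c_j'(x_n)\|\|s_n\|\to0$, so $x^*\in C$ by weak lower semicontinuity. For $x\in C\subseteq T_n$,

$$\lambda\langle F(y_{n-1}),x-y_n\rangle\ge-\langle s_n,x-y_n\rangle.$$

Thus $\liminf\langle F(y_n),x-y_n\rangle\ge0$. If $\dim H<\infty$, continuity gives $x^*\in S$. If $F$ is monotone, we get $\langle F(x),x-x^*\rangle\ge0$ for all $x\in C$. Replacing $x$ by $x^*+t(x-x^*)$, dividing by $t$ and letting $t\downarrow0$ again gives $x^*\in S$. Lemma 2.3 completes the proof. □

**Remark 3.5** If $\lambda$ satisfies (1.4), then $\lambda\kappa<\frac12$ and $8\lambda L+\lambda\kappa<3$. Hence Theorem 3.4 applies even to the step-size $\frac43\lambda$. As $\lambda L\to0$, the admissible bound on $\lambda K$ increases from $\frac12$ to $\frac43$.

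## 4. Limits of the step-size

In this section $\lambda=1$, which is no restriction because $F$ can be rescaled. An *$(a,b)$-cycle* is a problem in a Euclidean space satisfying (A1) and (A2), with $L\le a$ and $\kappa\le b$, together with a run of Algorithm 3.1 in which $\{x_n\}$ is eventually periodic and does not converge.

We first show how to build a constraint that is inactive at the origin and produces prescribed half-spaces.

**Lemma 4.1** *Let $\{x_n\}$ and $\{y_n\}$ be $N$-periodic sequences in a Euclidean space. Put $v_n=x_n-F(y_{n-1})-y_n$ and $\ell_n(x)=\langle v_n,x-y_n\rangle$. Suppose that, for some $\nu>0$ and all $n$,*

*(i) $x_n-F(y_n)-x_{n+1}=\nu v_n$ and $\ell_n(x_{n+1})=0$;*

*(ii) $\ell_n(0)<0$, and $\ell_n(x_n)>\ell_k(x_n)$ for $k\not\equiv n\pmod N$.*

*Then there is a convex function $c$ with Lipschitz gradient such that $c(0)<0$ and $c=\ell_n$ near $x_n$. If $c$ is one of the constraints, and each $y_n$ satisfies the linearizations at $x_n$ of all other constraints, then the two sequences form a run of Algorithm 3.1.*

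**Proof** Convolve the convex Lipschitz function $\max_k\ell_k$ with a smooth even probability density supported in a small ball. The result $c$ is convex with Lipschitz gradient. The convolution preserves affine functions, so (ii) gives the stated properties when the ball is small enough.

Now $y_n\in C_n\subseteq\{\ell_n\le0\}$. Hence $y_n=P_{C_n}(y_n+v_n)$ and $T_n=\{\ell_n\le0\}$. By (i), $x_{n+1}=P_{T_n}(x_n-F(y_n))$. □

**Theorem 4.2** *For every $a>\frac12$, there is an $(a,0)$-cycle in $\mathbb R^4$ with one constraint and a linear monotone mapping.*

**Proof** Let $H=\mathbb C^2$ and $F(x)=-iax$. This mapping is skew and has $L=a$. For $0<\nu<1$ and $W>0$, put

$$X=\frac{\nu(1-a)+ia}{i+\nu-1},\qquad U=X+a-1,\qquad Y=-\frac{i\nu W}a,$$

$$x_n=\big(i^nX,\ Y+(1-\nu)W\big),\qquad y_n=(i^n,\ Y).$$

Then $F(y_n)=(-ai^{n+1},-\nu W)$ and $v_n=(i^nU,W)$. The definition of $X$ says that $(1-i)X+ia=\nu U$, which gives $x_n-F(y_n)-x_{n+1}=\nu v_n$. Furthermore,

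$$\ell_n(x_{n+1})=\operatorname{Re}\big(\bar U(iX-1)\big)+(1-\nu)W^2,\qquad\ell_n(0)=-\operatorname{Re}U,$$

$$\ell_n(x_n)-\ell_k(x_n)=\operatorname{Re}\big((1-i^{n-k})\bar UX\big).$$

As $\nu\uparrow1$, we have $X\to a-(1-a)i$ and $U\to(2a-1)-(1-a)i$. Therefore

$$\operatorname{Re}\big(\bar U(iX-1)\big)\to-a^2,\qquad\bar UX\to a(2a-1)+(1-a)^2+i(1-a)^2.$$

Since $a>\frac12$, we can fix $\nu<1$ such that

$$\operatorname{Re}U>0,\qquad\operatorname{Re}(\bar UX)>|\operatorname{Im}(\bar UX)|,\qquad\operatorname{Re}\big(\bar U(iX-1)\big)<0.$$

The first two inequalities give condition (ii) of Lemma 4.1 with $N=4$. The third allows us to choose $W$ with $\ell_n(x_{n+1})=0$. Take the function $c$ of that lemma as the only constraint. Since $c(0)<0$ and $F(0)=0$, the origin is both a Slater point and a solution with multiplier $0$. Finally, $X\ne0$, so $\{x_n\}$ does not converge. □

Without the constraint, the iteration for this $F$ converges for all $a<1/\sqrt3$ [13, Theorem 2]. For $\frac12<a<1/\sqrt3$, the cycle is thus caused entirely by a constraint that is inactive at the solution. The next theorem uses such a constraint to limit $\lambda\kappa$.

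**Theorem 4.3** *Let $a>0$.*

*(i) If $b>4/(3+4a^2)$, there is an $(a,b)$-cycle in $\mathbb R^4$ with two constraints and an affine monotone mapping.*

*(ii) If $b>4/(3+2a)$, there is an $(a,b)$-cycle in $\mathbb R^4$ with two constraints and an $S$-monotone mapping.*

**Proof** Write $x=(t,z,\zeta)\in\mathbb C\times\mathbb R\times\mathbb R$. For a large $h>0$, to be fixed later, let

$$c_1(x)=hz+\frac b2|t|^2,\qquad K_1=b.$$

In case (i), set $\alpha=ia$, $\beta=0$, $R=1$ and $F(x)=(iat,-h,0)$.

In case (ii), choose $R$ so large that $\beta=a(1+1/R)^{-2}$ satisfies $b>4/(3+2\beta)$. Set $\alpha=-\beta$ and

$$F(x)=\big(\beta(t-2\Pi_{|\zeta|/R}\,t),\ -h,\ \beta\zeta/R^2\big),$$

where $\Pi_\varrho$ is the projection onto the disc $\{|t|\le\varrho\}$. The map $t\mapsto t-2\Pi_\varrho t$ is nonexpansive, and $|\Pi_\varrho t-\Pi_{\varrho'}t|\le|\varrho-\varrho'|$. So $F$ is Lipschitz with modulus $\beta(1+2/R+1/R^2)=a$. Moreover,

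$$\langle F(x)-F(0),x\rangle\ge\beta\big(|t|-|\zeta|/R\big)^2.\tag{4.1}$$

In both cases $\beta=-\operatorname{Re}\alpha$, and $F(\pm1,z,R)=(\pm\alpha,-f)$ with $f=(h,-\beta/R)\in\mathbb R^2$. For $\nu$ near $1$, put

$$X=\frac{(1+\nu)\alpha-\nu}{2-\nu},\qquad U=X+\alpha-1,\qquad Z=\frac b{2h}\big(|X-1|^2-1\big),$$

$$x_n=\big((-1)^nX,\ (Z,R)+(\nu^{-1}-1)f\big),\qquad y_n=\big((-1)^n,\ Z,\ R\big).$$

Then $v_n=((-1)^nU,f/\nu)$. Since $2X-\alpha=\nu U$, we have $x_n-F(y_n)-x_{n+1}=\nu v_n$. The equation $\ell_n(x_{n+1})=0$ reads

$$(1-\nu)\|f\|^2=\nu^2\operatorname{Re}\big(\bar U(X+1)\big).$$

Its right side is continuous near $\nu=1$ and does not depend on $h$, while $\|f\|\ge h$. By the intermediate value theorem, for large $h$ it has a root $\nu(h)$, with $\nu(h)\to1$ as $h\to\infty$. Along these roots $X\to2\alpha-1$ and $U\to3\alpha-2$. Consequently,

$$\ell_n(x_n)-\ell_{n+1}(x_n)=2\operatorname{Re}(\bar UX)\to2(2+7\beta+6|\alpha|^2)>0,$$

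$$-\ell_n(0)=\operatorname{Re}U+\frac{hZ-\beta}\nu\to\frac b2\big(4|1-\alpha|^2-1\big)-2(1+2\beta).$$

The last limit equals $\frac b2(3+4a^2)-2$ in case (i), and $(1+2\beta)\big(\frac b2(3+2\beta)-2\big)$ in case (ii). Both numbers are positive. For large $h$, Lemma 4.1 with $N=2$ therefore provides a second constraint $c_2$, and $X\ne0$.

The linearization of $c_1$ at $x_n$ takes at $y_n$ the value $hZ+b\operatorname{Re}X-\frac b2|X|^2=0$. So we have a run of period two. The point $(0,-\varepsilon,0)$ is a Slater point for small $\varepsilon>0$. Since $c_1(0)=0$ and $F(0)=-c_1'(0)$, the origin is a solution with multiplier $(1,0)$. Thus $\kappa\le b$.

It remains to check $S$-monotonicity in case (ii). If $u=(t,z,\zeta)\in S$, then (4.1) and $c_1(u)\le0$ give

$$0\ge\langle F(u),u\rangle\ge\beta\big(|t|-|\zeta|/R\big)^2-hz,\qquad-hz\ge\frac b2|t|^2.$$

Hence $u=0$. So $S=\{0\}$, and (4.1) is the required property. □

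With a single constraint, the function that carries the multiplier must also produce the half-spaces. In the next example its linearization is active only at every second step.

**Theorem 4.4** *For every $a>0$ and $b>\sqrt{8/3}$, there is an $(a,b)$-cycle in $\mathbb R^2$ with one convex quadratic constraint and an affine monotone mapping.*

**Proof** For small $\varepsilon\in(0,a)$, put

$$\xi=\sqrt6-2,\quad\omega=1-\varepsilon,\quad\gamma=\frac{\omega/\xi-\xi/2+1+3\varepsilon^2}{2+\varepsilon^2}>0,\quad d=2+(3+\gamma)\varepsilon^2.$$

With $w(t,z)=t-\gamma\varepsilon z-d$, define

$$F(t,z)=-(2+2\varepsilon^2+\varepsilon z,\ \varepsilon-\varepsilon t),\qquad c_1(t,z)=\omega t+\tfrac12w(t,z)^2.$$

The linear part of $F$ is skew, $L=\varepsilon$, and $K_1=1+\gamma^2\varepsilon^2$. Any point with $w=0$ and $t<0$ is a Slater point. Consider the $2$-periodic sequences given by

$$x_1=(0,0),\quad y_1=(2,\varepsilon),\quad x_2=(2+3\varepsilon^2,-\varepsilon),\quad y_2=y_0=(0,-2\varepsilon).$$

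They satisfy $F(y_0)=F(y_2)=-y_1$ and $F(y_1)=-x_2$.

The linearization of $c_1$ at $x_1$ takes at $y_1$ the value

$$2\omega+\tfrac12d^2-d(2-\gamma\varepsilon^2)=-2\varepsilon+O(\varepsilon^2)<0.$$

So $x_1-F(y_0)=y_1\in C_1$. Hence $T_1=\mathbb R^2$, and the next iterate is $x_1-F(y_1)=x_2$.

Since $w(x_2)=0$, we have $C_2=\{t\le0\}$. The projection of $x_2-F(y_1)=2x_2$ onto $C_2$ is $y_2$, and $T_2=C_2$. The projection of $x_2-F(y_2)=(4+3\varepsilon^2,0)$ onto $T_2$ is $x_1$. Thus the sequences form a run.

Finally, define $u=(t^*,z^*)$ and $\eta>0$ by

$$t^*=-\frac{\xi^2}{2\omega},\qquad\eta=\frac{1-t^*}{\gamma\xi},\qquad\varepsilon z^*=\eta(\omega-\xi)-2-2\varepsilon^2.$$

Then $\gamma\varepsilon z^*=\omega/\xi+\xi/2-1+t^*-\gamma(2+2\varepsilon^2)$, and the definition of $\gamma$ gives $w(u)=-\xi$. It follows that $c_1(u)=0$ and $\eta c_1'(u)=\eta(\omega-\xi,\gamma\varepsilon\xi)=-F(u)$. So $(u,\eta)$ is a KKT pair. As $\varepsilon\to0$,

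$$\eta K_1\to\frac{2+\xi^2}{1+\xi-\xi^2/2}=\frac{12-4\sqrt6}{3\sqrt6-6}=\sqrt{\frac83}.$$

Hence $\kappa\le b$ for small $\varepsilon$. □

The points $x_n$ of these orbits lie outside $C$, so one might hope that the projected start avoids them. For one constraint, which is the setting of [10], it does not.

**Proposition 4.5** *Theorems 4.2 and 4.4 remain true for the projected start, in one more dimension and with a monotone mapping that need not be affine.*

**Proof** In either theorem, choose an example with $L<a$, and put $\delta=a-L$. Let $(u,\eta)$ be the KKT pair found there. Both orbits satisfy $T_2=C_2$ and $x_2\notin C_2$; in Theorem 4.2 this follows from $\ell_2(x_2)>\ell_1(x_2)=0$. Since $u\in C_2$, convexity gives $2x_2-u\notin C_2$.

On $H\times\mathbb R$ use the constraint $\tilde c(x,\zeta)=c_1(x)$. Fix $m>\max\{2,2/\delta\}$. For $R>0$, prescribe the following points and values:

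$$\begin{aligned}
\tilde y_0&=(u,\ m^3R),&\tilde F(\tilde y_0)&=(0,\ m^2R),\\
\tilde y_1&=(u,\ (1-m-m^2)R),&\tilde F(\tilde y_1)&=(u-x_2,\ -mR),\\
\tilde y_2&=(P_{C_2}(2x_2-u),\ (1+m)R),&\tilde F(\tilde y_2)&=(F(y_2),\ R).
\end{aligned}$$

At $(u,0)$, at $\tilde y_3=(y_3,-R)$ and at $\tilde y_n=(y_n,0)$ for $n\ge4$, prescribe $\tilde F(x,\zeta)=(F(x),0)$. This defines $G(x,\zeta)=\tilde F(x,\zeta)-(F(x),0)$ on a finite set.

The $H$-components of these points and of their $G$-values do not depend on $R$. Their last components, divided by $R$, form the pairs

$$(1-m-m^2,-m),\quad(-1,0),\quad(0,0),\quad(1+m,1),\quad(m^3,m^2).$$

The mapping $G$ vanishes at all points of the second and third types. The slope between any other two types lies in $(0,2/m]\subset(0,\delta)$. For large $R$, all pairs of points of the finite set therefore satisfy

$$\|G(y)-G(y')\|^2\le\delta\langle G(y)-G(y'),y-y'\rangle.$$

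This says that $I-\frac2\delta G$ is nonexpansive. By Lemma 2.4, $G$ extends to a monotone $\delta$-Lipschitz mapping. Then $\tilde F=(F,0)+G$ is monotone and $a$-Lipschitz, and $((u,0),\eta)$ is a KKT pair.

Start from $\tilde y_0$ and $\tilde x_0=(u,(1-m+m^2)R)$. The projected start gives $\tilde x_1=(u,(1-m)R)$ and $\tilde y_1$, with $\tilde T_1=H\times\mathbb R$. The next iterates are $\tilde x_2=(x_2,R)$ and $\tilde y_2$, with $\tilde T_2=C_2\times\mathbb R=T_2\times\mathbb R$. They are followed by $\tilde x_3=(x_3,0)$ and $\tilde y_3$, with $\tilde T_3=T_3\times\mathbb R$. By induction, $\tilde x_n=(x_n,0)$ for all $n\ge3$. □

## 5. Concluding remarks

Let $b_p(a)$ be the supremum of all $b$ such that Algorithm 3.1 converges, from every starting point, on all monotone Euclidean problems with $p$ constraints satisfying (A1), (A2), $\lambda L\le a$ and $\lambda\kappa\le b$. Define $b_p^S(a)$ in the same way for $S$-monotone problems. Constraints may be repeated, so Theorems 3.4, 4.3 and 4.4 give, for $0<a\le a_0$ and $p\ge2$,

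$$b_p^S(a)=\frac4{3+2a}\le b_p(a)\le\frac4{3+4a^2},\qquad\frac4{3+2a}\le b_1(a)\le\sqrt{\frac83}.$$

The ratio $(3+2a)/(3+4a^2)$ is always less than $1.08$, and $b_p(a)\to\frac43$ as $a\to0$. By Theorems 3.4 and 4.2, the constant $\frac12$ for $\lambda L$ is optimal for every $p\ge1$.

We have not determined $b_1(a)$, the exact value of $b_p(a)$ for $p\ge2$, or the thresholds for $a_0<a<\frac12$. In particular, it is open whether $b_1(a)\to\sqrt{8/3}$ as $a\to0$.

Our optimality statements concern $\kappa$, and not the larger constant $K$ defined through (1.3). For the latter, consider $\lambda=1$, $F\equiv(0,-1)$ and $c_1(t,z)=z+\frac b2t^2$, for which $K=\kappa=b$. The derivative of the iteration at the solution has eigenvalues $1-b$ and $0$, so it is locally stable for $0<b<2$. For $b=2$, the points $(\pm1,3)$ form a cycle. Thus, for Algorithm 3.1 with $\lambda L\to0$, the best bound on $\lambda K$ lies in $[\frac43,2]$. Theorem 4.4 shows that the local value $2$ is not attainable for $\lambda\kappa$. Whether (1.3) makes it attainable for $\lambda K$ is also open.
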